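# Limits of the convex programming approach to posynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** One convex program solves a square posynomial system, classical or tropical, that has pointed exponents and a colorful vector. We study systems whose supports are only separated, a weaker condition that still guarantees a unique solution. We count the objective functions that must be chosen in advance, from the supports alone, so that one of them singles out the solution on the usual convex relaxation. For $n\ge3$ fixed and integer exponents bounded by $d$, this number is $\Theta((\log d)^{n-1})$ in the worst case. Linear objectives achieve this order, and continuous ones cannot improve on it. We also show that, without separation, adding one monomial to a system with a colorful vector makes solvability NP-hard.

## 1 Introduction

Fix finite nonempty sets $S_1,\dots,S_n\subset\mathbb R^n$, called *supports*, whose elements are called *exponents*. A *classical posynomial system* with these supports reads
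$$\sum_{a\in S_i}c_{i,a}\,x_1^{a_1}\cdots x_n^{a_n}=1\qquad(i\in[n]),\tag{1}$$
with positive coefficients and positive unknowns. A *tropical posynomial system* reads
$$\max_{a\in S_i}\big(c_{i,a}+\langle a,X\rangle\big)=0\qquad(i\in[n]),\tag{2}$$
with real coefficients and real unknowns. After setting $X=\log x$ and taking logarithms in (1), both take the form $g(X)=0$, where each $g_i$ is convex with subgradients in $\operatorname{conv}S_i$. We call $\mathcal F=\{X: g(X)\le0\}$ the *relaxation* of the system.

Akian, Allamigeon, Boyet and Gaubert [1] proved that these systems are NP-hard and isolated a tractable class. The exponents are *pointed* if they lie in an open halfspace bounded by a hyperplane through $0$. A vector $y$ is *colorful* if it is a nonnegative combination of exponents and every such combination draws on all $n$ supports. Under these two conditions, maximizing $\langle y,X\rangle$ over $\mathcal F$ solves the system, whatever the coefficients. This is a linear program in the tropical case and a geometric program in the classical case.

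We ask how far this result extends. Section 2 shows that tractability does not survive the addition of one monomial, unless P = NP.

The rest of the paper concerns *separated* supports, meaning that one point from each Newton polytope $\operatorname{conv}S_i$ always gives a basis. Such systems have exactly one solution. Pointed supports with a colorful vector are separated, but the converse fails [1, Section 5]. It is then natural to replace the colorful vector by a list of objectives, depending only on the supports, and to try each in turn.

Our main result determines the length of this list (Section 3). For fixed $n\ge3$ and separated integer supports bounded by $d$, the worst case is $\Theta((\log d)^{n-1})$, for both kinds of systems. The lower bound (Section 4) holds for arbitrary continuous objectives. For instance, the system
$$
\begin{aligned}
c_1x_1^{d-1}x_2+c_1'x_1x_2^{d-1}&=1,\\
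c_2x_2^{d-1}x_3+c_2'x_2x_3^{d-1}&=1,\\
c_3x_3^{d-1}x_1+c_3'x_3x_1^{d-1}&=1
\end{aligned}
$$
always has a unique positive solution, yet requires on the order of $(\log d)^2$ programs. The upper bound (Section 5) uses linear objectives and does not depend on the number of monomials. Section 6 restates these results for convex transversals.

The closest earlier work concerns a single objective. Besides [1], it includes the study of linear complementarity problems solvable as linear programs, by Mangasarian [11] and Cottle and Pang [5], and its geometric treatment by Morris and Lawrence [12]. We know of no earlier estimate of the number of objectives in terms of the size of the exponents.

## 2 One additional monomial makes the problem NP-hard

Other tractable problems are known to become hard after a one-dimensional change, such as quadratic programming with one negative eigenvalue [13]. Our reduction stores a truth assignment in a single real parameter, as Disser and Skutella [6] do for the simplex method. It combines this with the standard representation of a piecewise linear circuit as a difference of two monotone convex ones.

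**Theorem 1.** *Deciding whether a square posynomial system, classical or tropical, has a solution is NP-hard under the following restrictions. Every equation has at most two terms, the exponents are pointed with entries in $\{-1,0,1,2\}$, and deleting one designated term makes $(-1,\dots,-1)$ colorful.*

*Proof.* Let $u\oplus v$ denote $\max(u,v)$ in the tropical case and $\log_2(2^u+2^v)$ in the classical case, where we use the variables $\log_2x_k$. In both cases,
$$\max_ku_k\le u_1\oplus\dots\oplus u_r\le\max_ku_k+\log_2r .$$

Consider a 3-SAT formula with $p$ variables and clauses $C_1,\dots,C_q$. Write a literal as a pair $(k,\sigma)\in[p]\times\{\pm1\}$. Put $K=3\lceil\log_2q\rceil+15$ and $\phi(u)=3\big(u\oplus(-u)\big)-2K$. For $t\in\mathbb R$, define
$$u_1=t,\qquad u_{k+1}=\phi(u_k),\qquad G(t)=2+\bigoplus_{j\in[q]}\Big(-\bigoplus_{(k,\sigma)\in C_j}\sigma u_k\Big).$$
We claim that the formula is satisfiable if and only if there is a solution to
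$$(-t-2K)\oplus G(t)=0.\tag{3}$$

Suppose the formula is unsatisfiable. For every $t$, some clause has $\sigma u_k\le0$ for all its literals. Hence $G(t)\ge2-\log_23>0$, and (3) has no solution.

Suppose instead that $(\sigma_k)$ is a satisfying assignment. The function $\phi$ is even and continuous, with $\phi(K/3-1)\le-K$ and $\phi(K)\ge K$. So the image of each interval $\pm[K/3-1,K]$ contains $[-K,K]$. Choosing $u_p,\dots,u_1$ backwards, we find $t\in[-K,K]$ with $\sigma_ku_k\ge K/3-1$ for all $k$. Then $G(t)\le-2$, and the left side of (3) is negative. It is positive at $-2K-1$, so it vanishes somewhere. This proves the claim.

The function $G$ is computed from $t$ and integer constants by $O(p+q)$ additions, negations and operations $\oplus$. Represent each intermediate value $u$ by a pair with $u=u^+-u^-$, starting from $(t,0)$ and the pairs $(c,0)$ for constants. Negation swaps the components, addition acts componentwise, and $u\oplus v$ is represented by
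$$\big((u^++v^-)\oplus(v^++u^-),\ u^-+v^-\big).$$
Introduce variables $w_1=t,w_2,\dots,w_n$ for these components in order of computation, ending with $w_{n-1}=G^+$ and $w_n=G^-$.

For $k\ge2$, the equation defining $w_k$ is a posynomial equation with at most two terms. Each of its exponents has the form $-e_k+r$, where $r$ is a nonnegative integer vector supported on $[k-1]$ with sum at most $2$. The first equation is (3), that is,
$$(-w_1-2K)\oplus(w_{n-1}-w_n)=0,$$
and we designate its second term. This system has polynomial size, and it is solvable exactly when (3) is.

Every exponent has negative scalar product with $(3,3^2,\dots,3^n)$, so the exponents are pointed. Now delete the designated term. One exponent from each equation gives a matrix $-(I-W)$ with $W$ nonnegative and nilpotent. Since $(I-W)^{-1}\ge0$, the vector $(-1,\dots,-1)$ is a nonnegative combination of exponents. Only the $k$-th support contains vectors with a negative $k$-th entry, so every such combination uses every support. ∎

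## 3 Solving separated systems with a list of objectives

Write $\mathbf S=(S_1,\dots,S_n)$. Let $\mathcal A(\mathbf S)$ be the set of matrices $A=(a_1,\dots,a_n)$ whose $i$-th column lies in $\operatorname{conv}S_i$.

**Definition 2.** The supports $\mathbf S$ are *separated* if every matrix in $\mathcal A(\mathbf S)$ is invertible.

This is the conic form of the notion used in [1]. It corresponds to the row $\mathcal W$-property of complementarity theory [15], and is closely related to P-matrix complementarity problems [3]. We recall why it gives uniqueness.

**Lemma 3.** *A classical or tropical system with separated supports has exactly one solution.*

*Proof.* Integrating along a segment gives $g(X)-g(X')=A^\top(X-X')$ for some $A\in\mathcal A(\mathbf S)$. By compactness of $\mathcal A(\mathbf S)$, there is $\delta>0$ with $\|g(X)-g(X')\|\ge\delta\|X-X'\|$ for all $X,X'$. Thus $g$ is injective with closed image. The image is open by invariance of domain, so $g$ is bijective. ∎

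**Definition 4.** Let $\mathbf S$ be separated. A finite list of continuous functions $\mathbb R^n\to\mathbb R$ *solves* the classical systems with supports $\mathbf S$ if, for every choice of coefficients, the solution is the unique maximizer over $\mathcal F$ of some function in the list. We denote the least length of such a list by $N^{\rm cl}(\mathbf S)$, and define $N^{\rm trop}(\mathbf S)$ in the same way.

By [1], both numbers equal $1$ when a colorful vector exists.

**Theorem 5.** *Fix $n\ge3$. As $d\to\infty$, the maxima of $N^{\rm cl}(\mathbf S)$ and of $N^{\rm trop}(\mathbf S)$ over separated supports in $\{-d,\dots,d\}^n$ are both*
$$\Theta\big((\log d)^{n-1}\big).$$
*The upper bound is achieved by linear objectives.*

Theorem 5 follows from Theorem 8 and Corollary 11 below. Both rest on a translation into a piercing problem. For an invertible matrix $A$, put $K_A=A\,\mathbb R_{>0}^n$, and let $\overline K_A$ be its closure.

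**Proposition 6.** *Let $\mathbf S$ be separated.*

1. *If a finite set $Y$ meets $K_A$ for every $A\in\mathcal A(\mathbf S)$, then the functions $\langle y,\cdot\rangle$, $y\in Y$, solve both the classical and the tropical systems.*
2. *If $N$ continuous functions solve the classical systems, then some set of at most $N$ unit vectors meets $\overline K_A$ for every $A\in\mathcal A(\mathbf S)$.*
3. *If $N$ continuous functions solve the tropical systems, the same conclusion holds for every $A\in S_1\times\dots\times S_n$.*

*Proof.* For the first statement, let $X^*$ be the solution and let $a_i$ be a subgradient of $g_i$ at $X^*$. Every $X\in\mathcal F$ satisfies $A^\top(X-X^*)\le0$. If $y\in K_A$, it follows that $\langle y,X-X^*\rangle<0$ unless $X=X^*$.

For the other two statements, let $\mathcal B$ be a finite set of matrices. In the tropical case, take $\mathcal B=S_1\times\dots\times S_n$. In the classical case, take any finite set of matrices whose columns lie in the relative interiors of the Newton polytopes.

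For each $A\in\mathcal B$, choose coefficients such that $g(0)=0$ and $\nabla g_i(0)=a_i$ for all $i$. In the tropical case, give $a_i$ the coefficient $0$ and the other exponents of $S_i$ the coefficient $-1$. In the classical case, use positive barycentric coordinates of $a_i$. Let $\mathcal F_A$ be the resulting relaxation, and let $T_A=\{u:A^\top u<0\}$. For $u\in T_A$, all small positive multiples of $u$ lie in $\mathcal F_A$. Every translate $X+\mathcal F_A$ is the relaxation of a system with the same supports and with solution $X$.

For $f$ in the list and $A\in\mathcal B$, the set
$$E(f,A)=\{X: f(X+u)\le f(X)\text{ for all }u\in\mathcal F_A\}$$
is closed, so its boundary is nowhere dense. Choose an open ball $U$, with center $X_0$, that avoids these finitely many boundaries. Let $\mathcal B_f$ consist of the matrices $A\in\mathcal B$ for which $X_0$ is the unique maximizer of $f$ on $X_0+\mathcal F_A$. The sets $\mathcal B_f$ cover $\mathcal B$.

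If $A\in\mathcal B_f$, then $X_0\in E(f,A)$, and hence $U\subset E(f,A)$. Taking small steps, we see that $f$ is nonincreasing along every segment in $U$ with direction in $T_A$.

Suppose that $\mathcal B_f\neq\varnothing$ and that $\sum_{A\in\mathcal B_f}u_A=0$ for some $u_A\in T_A$. After scaling, these vectors are the sides of a closed polygon in $U$ starting at $X_0$, and each $u_A$ lies in $\mathcal F_A$. Then $f$ drops strictly on the first side and does not increase on the others, which is impossible.

So the convex cone $\sum_{A\in\mathcal B_f}T_A$ does not contain $0$. Hence some unit vector $y_f$ has nonpositive scalar product with this cone, and therefore with each $T_A$. This means that $y_f\in\overline K_A$ for all $A\in\mathcal B_f$.

The third statement follows. In the classical case, compactness of the sphere gives $N$ unit vectors that work for all finite sets $\mathcal B$ at once. The set of $A\in\mathcal A(\mathbf S)$ with $A^{-1}y\ge0$ for one of these vectors $y$ is closed and dense, so it is all of $\mathcal A(\mathbf S)$. ∎

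## 4 Supports that require many objectives

We construct a simplicial cone that has finite volume in logarithmic coordinates, modulo scaling, and whose diagonal rescalings form a separated family. A volume comparison then gives the lower bound. For $n=3$, the finiteness is that of the area of an ideal triangle in Hilbert geometry [4].

Let $n\ge3$. If $n$ is odd, put $J_i=\{i,i+1\}$ for $i<n$, and $J_n=\{n,1\}$. If $n$ is even, put $J_i=\{i,i+1\}$ for $i\le n-3$, and
$$J_{n-2}=\{n-2,n-1,n\},\qquad J_{n-1}=\{n-1,1\},\qquad J_n=\{n,1\}.$$
Let $B$ be the matrix whose $i$-th column is the indicator vector $\mathbf 1_{J_i}$.

The permutations contributing to $\det B$ are the identity together with one $n$-cycle if $n$ is odd, or two $(n-1)$-cycles if $n$ is even. All of them are even permutations. Thus $\det B\in\{2,3\}$, and every nonnegative matrix with the same zero pattern as $B$ is invertible.

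For $t\in\mathbb R^n$, write $D_t=\operatorname{diag}(e^{t_1},\dots,e^{t_n})$. For $y\in\mathbb R^n$, put
$$W_y=\{t\in\mathbb R^n: y\in\overline K_{D_tB}\}=\{t: D_t^{-1}y\in B\,\mathbb R^n_{\ge0}\}.$$

**Lemma 7.** *For $y\ne0$, the intersection of $W_y$ with an axis-parallel cube of side $L$ has volume at most $3\pi^{n-1}L$.*

*Proof.* If $y$ has a negative entry, then $W_y$ is empty. Suppose next that $y\ge0$ has support $I\ne[n]$. A representation $D_t^{-1}y=B\mu$ with $\mu\ge0$ uses only columns with $J_i\subset I$. The digraph with arcs from $i$ to the elements of $J_i$ is strongly connected, and $i\in J_i$, so there are fewer than $|I|$ such columns. Thus $(y_je^{-t_j})_{j\in I}$ lies in a fixed proper subspace of $\mathbb R^I$, and $W_y$ is a null set.

Now let $y>0$. Change variables successively to $z=D_t^{-1}y$, to $\mu=B^{-1}z$, and to $w=\log\mu$. The volume element becomes
$$dt=\det B\cdot h\,dw,\qquad h=\frac{\mu_1\cdots\mu_n}{z_1\cdots z_n}.$$
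For $j\ge2$ we have $z_j=\mu_{p(j)}+\mu_j$, where $p(j)=j-1$, except that $p(n)=n-2$ when $n$ is even. Use the coordinates $w_1$ and $s_j=w_j-w_{p(j)}$ for $j\ge2$, which have Jacobian $1$. The function $h$ depends only on $s$. For fixed $s$, the constraint on $t_1$ confines $w_1$ to an interval of length $L$. So the volume is at most $L\det B\int h\,ds$.

For $0<\alpha<1$, put $\psi_\alpha(s)=e^{\alpha s}/(1+e^s)$. Then
$$\psi_\alpha(s_j)=\frac{\mu_j^\alpha\,\mu_{p(j)}^{1-\alpha}}{z_j},\qquad\int_{\mathbb R}\psi_\alpha=\frac{\pi}{\sin\pi\alpha}.$$

If $n$ is odd, then $z_1=\mu_1+\mu_n\ge2\sqrt{\mu_1\mu_n}$. This gives $h\le\frac12\prod_{j\ge2}\psi_{1/2}(s_j)$, so the volume is at most $\pi^{n-1}L$.

If $n$ is even, then $z_1=\mu_1+\mu_{n-1}+\mu_n\ge2\sqrt2\,\mu_1^{1/2}(\mu_{n-1}\mu_n)^{1/4}$. This gives
$$h\le\frac1{2\sqrt2}\,\psi_{3/4}(s_{n-1})\,\psi_{3/4}(s_n)\prod_{j=2}^{n-2}\psi_{1/2}(s_j),$$
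so the volume is at most $\frac3{\sqrt2}\pi^{n-1}L$. ∎

**Theorem 8.** *Let $n\ge3$ and $d\ge4$ be integers.*

1. *The supports $S_i=\{\mathbf 1_{J_i}+(d-|J_i|)e_j: j\in J_i\}$ are separated, and*
$$N^{\rm cl}(\mathbf S)\ge\frac13\Big(\frac{\log(d/3)}{\pi}\Big)^{n-1}.$$
*The corresponding posynomials are homogeneous polynomials of degree $d$. They all have two terms, except for one trinomial when $n$ is even.*
2. *Let $S_i'$ consist of all vectors with entries in $\{1,\dots,d\}$ on $J_i$ and zero elsewhere. These supports are separated, and $N^{\rm trop}(\mathbf S')=\Omega((\log d)^{n-1})$ for fixed $n$.*

*Proof.* In both cases, every matrix with columns in the Newton polytopes is nonnegative and has the zero pattern of $B$. This proves separation.

The polytope $\operatorname{conv}S_i$ consists of the vectors supported on $J_i$ whose entries on $J_i$ are at least $1$ and sum to $d$. Let $L=\log(d/3)$ and $t\in[0,L]^n$. The nonzero entries of a column of $D_tB$ are at least $1$ and sum to at most $d$. So each column has a positive multiple in the corresponding Newton polytope.

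By Proposition 6, the cube $[0,L]^n$ is therefore covered by at most $N^{\rm cl}(\mathbf S)$ sets $W_y$ with $y\neq0$. Lemma 7 gives $L^n\le3\pi^{n-1}L\,N^{\rm cl}(\mathbf S)$, which is the first statement.

For the second, put $L=\frac12\log d$ and take $t$ uniformly at random in $[L,2L]^n$. Let $t_j'=\log\lfloor e^{t_j}\rfloor$. Then $D_{t'}B\in S_1'\times\dots\times S_n'$, and
$$0\le t_j-t_j'\le\eta,\qquad\text{where }\eta=1/\lfloor\sqrt d\rfloor.$$

The set $W_y$ meets every axis-parallel line in an interval, because $B\,\mathbb R^n_{\ge0}$ is convex. Replace the coordinates of $t$ by those of $t'$ one at a time. Given the other coordinates, a replacement changes membership in $W_y$ only if $t_j$ lies at most $\eta$ to the right of an endpoint of that interval. This has probability at most $2\eta/L$. Hence, for $y\ne0$,
$$\Pr(t'\in W_y)\le3(\pi/L)^{n-1}+2n\eta/L=O\big(L^{-(n-1)}\big).$$
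By Proposition 6, at most $N^{\rm trop}(\mathbf S')$ of these events cover the probability space. ∎

## 5 A matching list of linear objectives

We show that rescalings of a few cones are the only obstruction. Each cone $K_A$ becomes wide in a basis of exponents, once that basis is suitably rescaled. Up to a common factor, the rescaling has $n-1$ parameters, each needed only within a factor of $2$.

We first need to control the cycles of a matrix by its principal minors. Lin and Sturmfels [10, Corollary 8] proved a qualitative form of the next lemma. Rump [14] proved a sharper bound in terms of the sign-real spectral radius. We give a short direct proof of what we use.

**Lemma 9.** *Let $M$ be a real $n\times n$ matrix with $|\det M_{II}|\le m^{|I|}$ for all $I\subset[n]$. For distinct indices $i_1,\dots,i_k$,*
$$|M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ki_1}|\le(3n^2m)^k.$$

*Proof.* Write the left side as $\rho^k$, and assume $\rho>0$. Let $H$ be the principal submatrix on these indices. After a diagonal similarity, which preserves principal minors, all entries of the cycle have modulus $\rho$. In particular, every row of $H$ has such an entry.

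For $x$ uniform in $[-1,1]^k$, each event $|(Hx)_i|<\rho/(2k)$ has probability at most $1/(2k)$. So some $x$ avoids all of them. This $x$ is nonzero, and $x=UHx$ for a diagonal matrix $U$ with entries of modulus at most $2k/\rho$. Expanding $\det(I-UH)=0$ in principal minors gives
$$2\le(1+2km/\rho)^k\le e^{2k^2m/\rho}.$$
Hence $\rho\le3k^2m$. ∎

We also use the $\varepsilon$-net theorem [8, 2]. For a probability measure and a family of semialgebraic sets of VC dimension $v$, there is a set of $O(v\varepsilon^{-1}\log(2/\varepsilon))$ points meeting every member of measure at least $\varepsilon$. Intersections of $n$ open halfspaces of $\mathbb R^n$ have VC dimension $O(n^2\log n)$ [2].

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, and let $\mathbf S$ be separated with $|S_i|\le m$ for all $i$. Let $\kappa\ge2$ be such that all entries of the exponents have modulus at most $\kappa$, and $|\det V|\ge1/\kappa$ for all $V\in S_1\times\dots\times S_n$. Then some set of at most*
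$$(nm)^{Cn}(\log\kappa)^{n-1}$$
*vectors meets $K_A$ for every $A\in\mathcal A(\mathbf S)$.*

*Proof.* Fix $A\in\mathcal A(\mathbf S)$, and write each column as a convex combination $a_i=\sum_{v\in S_i}\theta_{i,v}v$.

*Choice of a basis.* For $V=(v_1,\dots,v_n)\in S_1\times\dots\times S_n$, put $\omega(V)=|\det V|\prod_i\theta_{i,v_i}$. The determinant has constant sign on the convex set $\mathcal A(\mathbf S)$, so multilinearity gives
$$|\det A|=\sum_V\omega(V)\ge1/\kappa .$$
Choose $V$ maximizing $\omega$, so that $\omega(V)\ge1/(\kappa m^n)$. Set
$$\Theta=\operatorname{diag}(\theta_{i,v_i}),\qquad M=(V\Theta)^{-1}A,\qquad\Gamma=(nm\kappa)^{n+1}.$$
A determinant with entries bounded by $\kappa$ has modulus at most $n!\,\kappa^n$. Hence $\Theta_{ii}\in[\Gamma^{-1},1]$, and $|M_{ij}|\le\Gamma$ by Cramer's rule.

The minor $\det M_{II}$ is the factor by which $\det(V\Theta)$ changes when the columns indexed by $I$ are replaced by those of $A$. It therefore equals the sum of $\omega(V')/\omega(V)$ over the tuples $V'$ that agree with $V$ outside $I$. By the choice of $V$,
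$$1\le\det M_{II}\le m^{|I|}.\tag{4}$$

*Rescaling.* Put $R=3n^2m$. We apply the classical scaling by path weights [7]. Let $D$ be diagonal, with $D_{ii}$ the supremum of
$$R^{-k}\,|M_{i_0i_1}\cdots M_{i_{k-1}i_k}|$$
over all $k\ge0$ and all sequences starting at $i_0=i$. By (4) and Lemma 9, removing a cycle from a sequence does not decrease this quantity. Thus $1\le D_{ii}\le\Gamma^n$. Prepending an index to a sequence shows that $|M_{ij}|D_{jj}\le R\,D_{ii}$.

So $M'=D^{-1}MD$ has entries bounded by $R$, and $\det M'\ge1$. Since $A=V\Theta DM'D^{-1}$, we have $K_A=V\Theta D\,K_{M'}$.

The diagonal entries of $\Theta D$ lie in $[\Gamma^{-1},\Gamma^n]$. Factor $\Theta D=\tau\Lambda E$, where $\tau=(\Theta D)_{nn}$, the matrix $\Lambda$ is diagonal with integer powers of $2$ as entries and $\Lambda_{nn}=1$, and $E$ is diagonal with entries in $[1,2)$. Then
$$K_A=V\Lambda\,K_{M''},\qquad M''=EM'.$$
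As $A$ varies, $V$ takes at most $m^n$ values. The matrix $\Lambda$ ranges over a fixed set of size at most $\big(2(n+1)\log_2\Gamma+3\big)^{n-1}$.

*Piercing.* The matrix $M''$ has entries bounded by $2R$ and determinant at least $1$. The parallelepiped $M''(0,1)^n$ thus has volume at least $1$ and lies in the cube $[-2nR,2nR]^n$. So $K_{M''}$ has measure at least $\varepsilon=(4nR)^{-n}$ for the uniform probability on this cube.

The $\varepsilon$-net theorem gives a set $Z$ of $(nm)^{O(n)}$ points, independent of $A$, that meets all such cones. The vectors $V\Lambda z$ with $z\in Z$ then meet every $K_A$. Since $\log\Gamma=O(n^2m\log\kappa)$, their number satisfies the stated bound. ∎

For integer exponents bounded by $d\ge2$, we may take $\kappa=d$. It remains to remove the dependence on $m$.

**Corollary 11.** *Let $n,d\ge2$, and let $\mathbf S$ be separated with exponents in $\{-d,\dots,d\}^n$. Some set of at most $2^{O(n^3)}(\log d)^{n-1}$ vectors meets every $K_A$, $A\in\mathcal A(\mathbf S)$. The corresponding linear objectives solve both the classical and the tropical systems.*

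*Proof.* For $s\in\{\pm1\}^n$, consider the polyhedron
$$\{h: s_i\langle h,a\rangle\ge1\text{ for all }i\in[n],\ a\in S_i\}.$$
It is nonempty. Otherwise, Gordan's theorem would give a linear dependence among the columns of a matrix in $\mathcal A(\mathbf S)$. The exponents span $\mathbb R^n$, so the polyhedron has a vertex $h_s$. By Cramer's rule, $\|h_s\|_\infty\le\beta$, where $\beta=n!\,d^n$.

Define
$$Q_i=\{a\in[-d,d]^n: s_i\langle h_s,a\rangle\ge1\text{ for all }s\}.$$
This polytope contains $S_i$ and has at most $m=(2^n+2n)^n$ vertices. Let $A$ have its $i$-th column in $Q_i$ for every $i$. Given $\lambda\in\mathbb R^n$, choose $s$ with $s_i\lambda_i=|\lambda_i|$. Then
$$\|\lambda\|_1\le\langle h_s,A\lambda\rangle\le\beta\,\|A\lambda\|_1 .$$
So $A$ is invertible, and the columns of $A^{-1}$ have $\ell_1$-norm at most $\beta$. It follows that $|\det A|\ge\beta^{-n}$.

Apply Theorem 10 to the vertex sets of the $Q_i$, with $\kappa=\beta^n$, and conclude by Proposition 6. ∎

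Together with Theorem 8, this proves Theorem 5. The bounds also give information when $n$ grows. For separated integer supports with at most three terms per equation and $d=2^n$, Theorems 8 and 10 show that the worst-case value of $N^{\rm cl}$ is $n^{\Theta(n)}$.

## 6 Piercing the colorful simplices of separated polytopes

Let $Q_1,\dots,Q_n$ be polytopes in $\mathbb R^{n-1}$. A *colorful simplex* is the convex hull of $n$ points, one from each polytope, and the family is *separated* if these points are always affinely independent. Lawrence and Soltan [9] described the intersection of all colorful simplices. Its interior is the colorful interior of [1], and it may be empty. Our results say how many points are needed in that case.

**Corollary 12.** *Fix $n\ge3$. For every separated family of $n$ lattice polytopes in $[-d,d]^{n-1}$, with $d\geq2$, some set of $O((\log d)^{n-1})$ points meets the interior of every colorful simplex. This order is optimal, even for meeting the closed simplices of a family of segments and at most one triangle.*

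*Proof.* For the upper bound, apply Corollary 11 to the vertices lifted to height $1$, and rescale to height $1$ those vectors that lie in some $K_A$.

For the lower bound, the supports in Theorem 8(1) lie in the hyperplane $a_1+\dots+a_n=d$, which we identify with $\mathbb R^{n-1}$ by dropping a coordinate. A set meeting all colorful simplices meets every $\overline K_A$ in a nonzero vector. The volume argument of Theorem 8 then applies. ∎

We close with the scope of these bounds. Theorem 8 concerns objectives that are fixed before the coefficients are known and are maximized over $\mathcal F$. It is not a bound on running time, and it does not cover programs with auxiliary variables or objectives that depend on the coefficients. We do not know whether such programs, of polynomial size, can solve all separated systems. It also remains open to determine how the constant in Theorem 5 depends on $n$, and whether binomials alone attain the exponent $n-1$ when $n$ is even.
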